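# The Sharp Exponential Rate for the Stability of Sparse Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha(s,f)$ be the best constant in the reverse Young inequality $\|x*y\|_2\ge\alpha\|x\|_2\|y\|_1$ for $s$-sparse $x$ and $f$-sparse $y$ on a torsion-free Abelian group. We determine the exponential rate of $\alpha(s,f)$ for every limiting ratio of the two sparsities. In particular, $\alpha(s,s)^{1/s}\to e^{-4K/\pi}=0.3115\ldots$, where $K$ is Catalan's constant. Consequently, Boyd's sharp inequality for the product of two polynomials remains true, up to a subexponential factor and in any number of variables, when the degree is replaced by the number of monomials. The proof rests on a weighted norm of $x*y$ which cannot increase when suitable holomorphic multipliers act on both factors at once.

## I. Introduction

Young's inequality $\|x*y\|_2\le\|x\|_2\|y\|_1$ limits how large a convolution on a discrete Abelian group $G$ can be. How small it can be depends on the additive structure of $G$. An element of order two already produces two $2$-sparse sequences with convolution zero. For torsion-free $G$, Walk, Jung and Pfander [12], continuing [11], [6], proved that
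$$\|x*y\|_2\ge\alpha(s,f)\,\|x\|_2\|y\|_1\tag{1}$$
holds with $\alpha(s,f)>0$ whenever $x$ has at most $s$ and $y$ at most $f$ non-zero entries. They showed $\alpha(s,s)\ge\exp(-O(s^3\ln s))$. Their numerical experiments with sampled Gaussians exhibit cancellation of order about $e^{-s/2}$.

Better bounds can be read off from results on polynomials. Nazarov's version of Turán's lemma [9] gives $\alpha(s,s)\ge\exp(-O(s\ln s))$, see Lemma 2 below. Akhtari and Vaaler [1], refining Dobrowolski and Smyth [5], proved a coefficient bound which implies $\|x\|_1\le 2^{s-1}\mathfrak M(x)$ for the Mahler measure $\mathfrak M$. Since $\mathfrak M$ is multiplicative and at most the $\ell^2$-norm, this yields
$$\|x*y\|_2\ge 2^{-(s+f-2)}\|x\|_1\|y\|_1 .\tag{2}$$
For $s=f$, the rate $4^{-s}$ in (2) is the best we know of in the literature. Related estimates either involve the degrees [8] or assume concentration of the coefficients in place of sparsity [2].

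For polynomials of bounded *degree* the sharp rate is classical. Kneser [7] treated the interval. For the supremum norm on the unit circle, Boyd [3], [4] proved
$$\|P\|\,\|Q\|\le \big(e^{2K/\pi}\big)^{\deg PQ}\,\|PQ\|,\qquad e^{2K/\pi}=1.7916\ldots,$$
with the best possible base. Here $K=0.9159\ldots$ is Catalan's constant. Boyd's argument pays a fixed amount for each zero, so it gives no bound in terms of sparsity.

We show that arbitrary supports allow no more cancellation, on the exponential scale, than intervals do. Put
$$\Phi(u,v)=(u+v)\int_0^{u/(u+v)}\ln\cot\frac{\pi t}{2}\,dt\quad(u,v\ge0),\qquad \Phi(0,0)=0.\tag{3}$$
Our main result is that, with $N=s+f$ and an absolute implied constant,
$$\ln\frac1{\alpha(s,f)}=\Phi(s-1,f-1)+O\big((N\ln N)^{2/3}\big).\tag{4}$$
This is an asymptotic formula throughout the range $\min(s,f)\ge N^{2/3}$. For equal sparsities it reads
$$\alpha(s,s)=(3.2099\ldots+o(1))^{-s}.$$

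The strategy of deleting an extreme frequency by a multiplier and then using induction is due to Nazarov [9], and it also underlies [5], [1]. In those papers the multiplier is a derivative and acts on a single polynomial. Here each deletion in one factor is balanced by a multiplier on the other factor, and this produces the sharp rate.

The paper proceeds in four steps. Theorem 1 provides pairs of multipliers that contract a weighted norm of $x*y$. Theorem 2 uses them to shrink the supports at the cost prescribed by $\Phi$, with an error that grows with the logarithm of the shrinking factor. Theorem 3 shows that a few outlying support points can be discarded almost for free. Theorem 4 combines the two reductions and gives (4). The matching examples are in Section VI.

## II. Notation

Throughout, $G$ is a non-trivial torsion-free discrete Abelian group, and $\Sigma_s(G)$ is the set of $x:G\to\mathbb C$ with $|\operatorname{supp}x|\le s$. Convolution is $(x*y)(g)=\sum_jx(j)y(g-j)$. We write $\alpha(s,f)$ for the largest constant such that (1) holds on $\Sigma_s(G)\times\Sigma_f(G)$. It does not depend on $G$, see Appendix A, so we mostly work on $\mathbb Z$. There we put $\hat x(\omega)=\sum_jx(j)e^{-2\pi ij\omega}$ for $\omega\in[0,1)$.

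The function $\Phi$ is symmetric, non-negative and non-decreasing in each variable. Its increments are governed by the increasing function
$$h(b)=\int_0^b\frac{\pi t}{\sin\pi t}\,dt,\qquad 0\le b<1 .$$
In Appendix B we verify these properties and the inequalities
$$\Phi(m,k)-\Phi(m-1,k)\ge h\Big(\frac{k}{m+k}\Big)\qquad(m\ge1,\ k\ge0),\tag{5}$$
$$h\Big(1-\frac{\theta}{1+\delta}\Big)\le h(1-\theta)+\delta\qquad(0<\theta\le1,\ \delta>0).\tag{6}$$

A pair $(x,y)$ of finitely supported sequences on $\mathbb Z$ is *pinned* if $x(0)y(0)\ne0$. Then $x*y\neq0$, and we define
$$\nu(x,y)=|\operatorname{supp}x|+|\operatorname{supp}y|,\qquad d(x,y)=\operatorname{diam}\operatorname{supp}x+\operatorname{diam}\operatorname{supp}y,$$
$$H(x,y)=\ln\frac{|x(0)y(0)|}{\|x*y\|_2},\qquad D(x,y)=H(x,y)-\Phi\big(|\operatorname{supp}x|-1,\,|\operatorname{supp}y|-1\big).$$
Thus $H$ measures cancellation, and $D$ is its excess over the claimed rate. If $d(x,y)=0$, then $H(x,y)=0$.

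## III. Contractive Multipliers for Sparse Convolutions

Let $\mathbb S=\{z\in\mathbb C:|\operatorname{Re}z|<1\}$.

**Definition 1.** A pair $(L,M)$ of holomorphic functions on $\mathbb S$ is *admissible* if both are real on $(-1,1)$ and
$$|L(u+iv)\,M(u'+iv)|\le1\qquad\text{for all }u,u',v\in\mathbb R\text{ with }|u|+|u'|<1.$$

**Theorem 1.** *Let $(L,M)$ be admissible and let $x,y$ be finitely supported on $\mathbb Z$. Let $p,q\in\mathbb R$ and $T>0$ satisfy $|j-p|+|l-q|<T$ for all $j\in\operatorname{supp}x$ and $l\in\operatorname{supp}y$. Put*
$$x'(j)=L\Big(\frac{j-p}T\Big)x(j),\qquad y'(l)=M\Big(\frac{l-q}T\Big)y(l)$$
*on the respective supports, and zero elsewhere. Then, summing over $g\in\operatorname{supp}x+\operatorname{supp}y$,*
$$\sum_g\frac{|(x'*y')(g)|^2}{\cos\frac{\pi(g-p-q)}{2T}}\le\sum_g\frac{|(x*y)(g)|^2}{\cos\frac{\pi(g-p-q)}{2T}}.\tag{7}$$

*Proof.* Relabel the support points by $j\mapsto(j-p)/T$ and $l\mapsto(l-q)/T$. We may then regard $x,y$ as finitely supported functions on $\mathbb R$, with $p=q=0$ and $T=1$. The right side of (7) equals
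$$\sum_{j+l=j'+l'}\frac{x(j)\,y(l)\,\overline{x(j')}\,\overline{y(l')}}{\cos\frac\pi2(j+l)}.$$
We group the quadruples by the *difference* $\gamma=j-l'=j'-l$. For fixed $\gamma$ put
$$c_\gamma(j)=x(j)\overline{y(j-\gamma)},\qquad\eta_j=2j-\gamma .$$
If $c_\gamma(j)\ne0$, then $|j|+|j-\gamma|<1$, so $|\gamma|<1$ and $|\eta_j|<1$. Only such indices occur below. Since $j+l=(\eta_j+\eta_{j'})/2$, the sum becomes
$$\sum_\gamma\sum_{j,j'}\frac{c_\gamma(j)\overline{c_\gamma(j')}}{\cos\frac\pi4(\eta_j+\eta_{j'})}.\tag{8}$$

Because $M$ is real on $(-1,1)$, passing from $(x,y)$ to $(x',y')$ multiplies $c_\gamma(j)$ by $F_\gamma(\eta_j)$, where
$$F_\gamma(\eta)=L\Big(\frac{\eta+\gamma}2\Big)M\Big(\frac{\eta-\gamma}2\Big),\qquad\eta\in\mathbb S.$$
The two arguments have the same imaginary part. The moduli of their real parts add up to $\max(|\operatorname{Re}\eta|,|\gamma|)<1$. Hence $|F_\gamma|\le1$ on $\mathbb S$.

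The map $\eta\mapsto\tan(\pi\eta/4)$ takes $\mathbb S$ conformally onto the unit disc. With the real numbers $z_j=\tan(\pi\eta_j/4)$ we have
$$\cos\frac\pi4(\eta_j+\eta_{j'})=\cos\frac{\pi\eta_j}4\,\cos\frac{\pi\eta_{j'}}4\,(1-z_jz_{j'}).$$
Pick's theorem [10] states that the matrix $\big((1-F(z_j)\overline{F(z_{j'})})/(1-z_j\overline{z_{j'}})\big)_{j,j'}$ is positive semidefinite whenever $F$ is holomorphic with $|F|\le1$ on the disc. Therefore
$$\left(\frac{1-F_\gamma(\eta_j)\overline{F_\gamma(\eta_{j'})}}{\cos\frac\pi4(\eta_j+\eta_{j'})}\right)_{j,j'}$$
is positive semidefinite. So for each $\gamma$ the inner sum in (8) does not increase, which proves (7). ∎

Next we construct an admissible pair that deletes a prescribed point.

**Lemma 1.** *For every $0<a<1$ there is an admissible pair $(L,M)$ such that*

1. *$M\ge1$ on $(-1,1)$;*
2. *$L>0$ on $(-1,a)$ and $L(a)=0$;*
3. *$L\ge e^{-h(1-a)}$ on $(-1,0]$.*

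*Proof.* We use the integrals of Appendix C. Let $b=1-a$ and
$$M(z)=\exp\int_0^\infty\frac{\sinh(bt)\,(\cosh(zt)-1)}{t\,\sinh^2t}\,dt .$$
This function is holomorphic, even and zero-free for $|\operatorname{Re}z|<1+a$. It is at least $1$ for real $z$, which gives assertion 1.

The modulus $|M(u+iv)|$ is even in $u$ and in $v$. For $0<u<1$,
$$\frac{\partial}{\partial u}\ln|M(u+iv)|=\int_0^\infty\frac{\sinh bt}{\sinh t}\cdot\frac{\sinh ut}{\sinh t}\,\cos(vt)\,dt .$$
By (C2), both quotients are even integrable functions with positive integrable Fourier transforms. Their product therefore has a positive Fourier transform, and
$$u\mapsto|M(u+iv)|\ \text{ is non-decreasing on }[0,1]\text{ for every }v\in\mathbb R.\tag{9}$$

For $|\operatorname{Re}z|<a$, formula (C3) gives
$$\frac{M(1+z)}{M(1-z)}=\exp\int_0^\infty\frac{\cosh((b+z)t)-\cosh((b-z)t)}{t\sinh t}\,dt=\frac1{\beta(z)},$$
where
$$\beta(z)=\frac{\sin\frac\pi2(a-z)}{\sin\frac\pi2(a+z)} .$$
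The function $\beta$ is holomorphic for $-a<\operatorname{Re}z<1$. Consequently
$$L(z)=\begin{cases}1/M(1+z),&-1<\operatorname{Re}z<a,\\[2pt] \beta(z)/M(1-z),&-a<\operatorname{Re}z<1\end{cases}$$
is a well-defined holomorphic function on $\mathbb S$. It is real on $(-1,1)$ and satisfies assertion 2.

For $z=u+iv$ with $0\le u<1$ we have
$$\big|\sin\tfrac\pi2(a+z)\big|^2-\big|\sin\tfrac\pi2(a-z)\big|^2=\sin(\pi a)\sin(\pi u)\ge0,$$
so $|\beta(z)|\le1$. Using the first formula for $L$ when $u\le0$ and the second when $u\ge0$, we get
$$|L(u+iv)|\le\frac1{|M(1-|u|+iv)|}\qquad(|u|<1).$$
If $|u'|<1-|u|$, then (9) gives $|M(u'+iv)|\le|M(1-|u|+iv)|$. Hence $(L,M)$ is admissible.

Finally, $L(u)=1/M(1+u)\ge1/M(1)$ for $-1<u\le0$, and (C4) gives
$$\ln M(1)=\int_0^\infty\frac{\sinh bt}{t(\cosh t+1)}\,dt=h(b).$$
This proves assertion 3. ∎

## IV. Compression of the Supports

Our first reduction applies to every pinned pair. It removes the support points one at a time from the outside.

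**Theorem 2.** *Let $0<\delta\le1$ and $R>1$, and let $(x,y)$ be pinned with $d(x,y)>0$. There is a pinned pair $(\tilde x,\tilde y)$ with $\operatorname{supp}\tilde x\subset\operatorname{supp}x$, $\operatorname{supp}\tilde y\subset\operatorname{supp}y$ and $d(\tilde x,\tilde y)\le d(x,y)/R$, such that*
$$D(x,y)\le D(\tilde x,\tilde y)+\delta\big(\nu(x,y)-\nu(\tilde x,\tilde y)\big)+\frac2\delta(2+\ln R).\tag{10}$$

*Proof.* For $|t|\le\frac12$ let $W(t)=1/\cos\frac{\pi t}{1+\delta}$. Since
$$\cos\frac{\pi}{2(1+\delta)}=\sin\frac{\pi\delta}{2(1+\delta)}\ge\frac\delta{1+\delta},$$
we have
$$1\le W\le\frac{1+\delta}\delta\le\frac2\delta,\qquad|(\ln W)'|\le\frac{\pi W}{1+\delta}\le\frac\pi\delta.\tag{11}$$
For a pinned pair, the convex hull of $\operatorname{supp}x+\operatorname{supp}y$ is an interval $I$ of length $d=d(x,y)$. Let $c$ be its midpoint and put
$$E(x,y)=\sum_{g\in I\cap\mathbb Z}|(x*y)(g)|^2\,W\Big(\frac{g-c}d\Big),$$
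with weight $1$ if $d=0$. Define $D_\delta$ like $D$, but with $\sqrt{E(x,y)}$ in place of $\|x*y\|_2$. By (11),
$$D_\delta\le D\le D_\delta+\frac12\ln\frac2\delta\le D_\delta+\frac1\delta.\tag{12}$$

*One deletion.* Suppose $d>0$. Let the supports have $m+1$ and $k+1$ elements and diameters $d_x$ and $d_y$. After interchanging $x$ and $y$ if necessary, we may assume
$$m\ge1,\qquad\frac{d_x}d\ge\frac m{m+k}.\tag{13}$$
Indeed, if one support is a single point, the other sequence satisfies (13). Otherwise we use $\frac{d_x}d+\frac{d_y}d=1=\frac m{m+k}+\frac k{m+k}$.

Let $p$ and $q$ be the midpoints of the convex hulls of the two supports, so that $c=p+q$. Reflecting both sequences in $0$ changes none of $\nu,d,E,D_\delta$, so we may also assume $p\ge0$. The interchange and the reflection are undone after the deletion. Put
$$T=\frac{(1+\delta)d}2,\qquad a=\frac{d_x}{(1+\delta)d}\in(0,1).$$
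On the supports we have $|j-p|+|l-q|\le d/2<T$. Let $(x',y')$ be given by Theorem 1 with the multipliers of Lemma 1.

The largest point $j$ of $\operatorname{supp}x$ has $(j-p)/T=a$. It is deleted, and all other points of both supports remain. Since $-p/T\in(-1,0]$,
$$|x'(0)y'(0)|\ge e^{-h(1-a)}|x(0)y(0)|.\tag{14}$$
In particular, $(x',y')$ is pinned. By (13), (6) and (5),
$$h(1-a)\le\Phi(m,k)-\Phi(m-1,k)+\delta.\tag{15}$$
Moreover, Theorem 1 says that
$$\sum_g|(x'*y')(g)|^2\,W\Big(\frac{g-c}d\Big)\le E(x,y).$$

Let $I'\subset I$ be the interval belonging to $(x',y')$, with midpoint $c'$ and length $d'$. If $d'>0$, then
$$\Big|\frac{g-c'}{d'}-\frac{g-c}d\Big|\le1-\frac{d'}d\qquad(g\in I').$$
To see this, note that the expression inside the modulus is affine in $g$. At either endpoint of $I'$, its modulus is the distance to the corresponding endpoint of $I$, divided by $d$. Now (11) gives
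$$E(x',y')\le\exp\Big(\frac\pi\delta\Big(1-\frac{d'}d\Big)\Big)E(x,y).\tag{16}$$
This also holds for $d'=0$, because $W\ge1$. Combining (14)–(16), we obtain
$$D_\delta(x,y)\le D_\delta(x',y')+\delta+\frac2\delta\Big(1-\frac{d'}d\Big).\tag{17}$$

*Iteration.* Repeat the deletion, producing lengths $d_0=d>d_1>\dots>d_J$, and stop as soon as $d_J\le d/R$. Let $(\tilde x,\tilde y)$ be the last pair. Then $J=\nu(x,y)-\nu(\tilde x,\tilde y)$ and
$$\sum_{n=0}^{J-1}\Big(1-\frac{d_{n+1}}{d_n}\Big)\le\ln\frac{d_0}{d_{J-1}}+1\le\ln R+1.$$
Summing (17) and applying (12) at both ends proves (10). ∎

The diameter is not bounded in terms of the sparsity, so Theorem 2 alone does not suffice. The last term in (10) is affordable only when many points are removed. When there are few outlying points, we discard them directly instead.

For this we use Nazarov's inequality [9, Theorem 1.4]: if $x\in\Sigma_r(\mathbb Z)$ and $\Omega\subset[0,1)$ has Lebesgue measure $|\Omega|>0$, then
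$$\|x\|_1\le\Big(\frac{14}{|\Omega|}\Big)^{r-1}\sup_{\Omega}|\hat x|.\tag{18}$$
It has the following standard consequence.

**Lemma 2.** *For $r,N\ge1$, $x\in\Sigma_r(\mathbb Z)$ and $y\in\Sigma_N(\mathbb Z)$,*
$$\|x\|_1\|y\|_2\le(28N)^r\|x*y\|_2.$$

*Proof.* We may assume $x\neq0$ and $\|y\|_2=1$. Then $|\hat y|^2\le N$ and $\int_0^1|\hat y|^2=1$, so $\{|\hat y|\ge\frac12\}$ has measure at least $3/(4N)$. By Chebyshev's inequality, $\{|\hat x\hat y|>2\sqrt N\|x*y\|_2\}$ has measure at most $1/(4N)$. Hence $|\hat x|\le4\sqrt N\|x*y\|_2$ on a set of measure at least $1/(2N)$. Now apply (18). ∎

**Theorem 3.** *Let $r,N\ge1$ be integers and let $(x,y)$ be pinned with $\nu(x,y)\le N$ and*
$$H(x,y)\ge7r\ln(24N).$$
*Put $\rho=d(x,y)/(40N^2)$. Suppose that each of $x,y$ has at most $r$ support points outside $[-\rho,\rho]$. Then there is a pinned pair $(\tilde x,\tilde y)$ with*
$$\nu(\tilde x,\tilde y)<\nu(x,y),\qquad D(x,y)\le D(\tilde x,\tilde y)+\frac1N .$$

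*Proof.* Since $H(x,y)>0$, we have $d=d(x,y)>0$. For a sequence $w$, write $w_{\le\tau}$ and $w_{>\tau}$ for its restrictions to $|j|\le\tau$ and $|j|>\tau$.

*Two gaps.* Let $Z=\{|j|:j\in\operatorname{supp}x\cup\operatorname{supp}y\}$. It has fewer than $N$ non-zero elements. For any $\tau>0$, one of the $N$ disjoint intervals $[(3n-1)\tau,(3n+1)\tau]$, $1\le n\le N$, therefore misses $Z$. Using this twice, we find $\rho_1\in[3\rho,3N\rho]$ and $\rho_2\in[3\rho_1,3N\rho_1]$ with
$$Z\cap[\rho_1-\rho,\rho_1+\rho]=\emptyset,\qquad Z\cap[\rho_2-\rho_1,\rho_2+\rho_1]=\emptyset.\tag{19}$$

*The outer entries are small.* Apply Theorem 1 with $p=q=0$, $T=2d$, $L\equiv1$ and
$$M(z)=\prod_{l\in\operatorname{supp}y,\ |l|>\rho}\tan\Big(\frac\pi8\Big(z-\frac l{2d}\Big)\Big).$$
The support condition holds because $|j|+|l|\le d$ for a pinned pair. For $z\in\mathbb S$, the argument of each tangent has real part in $(-\pi/4,\pi/4)$. So $|M|\le1$, and $(L,M)$ is admissible.

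The weights in (7) lie in $[1,\sqrt2]$, and $|M(0)|\ge(\pi\rho/(16d))^r$. The resulting sequence $y'$ thus satisfies
$$\operatorname{supp}y'\subset[-\rho,\rho],\qquad|y'(0)|\ge(240N^2)^{-r}|y(0)|,\qquad\|x*y'\|_2\le2\|x*y\|_2 .$$
By the first gap in (19), $x_{>\rho_1}*y'$ and $x_{\le\rho_1}*y'$ have disjoint supports. Hence $\|x_{>\rho_1}*y'\|_2\le2\|x*y\|_2$. As $x_{>\rho_1}$ is $r$-sparse, Lemma 2 gives
$$\|x_{>\rho_1}\|_1\,|y(0)|\le2\,(240N^2)^r(28N)^r\|x*y\|_2\le(24N)^{3r}\|x*y\|_2 .$$
The same estimate holds with $x$ and $y$ interchanged. Multiplying the two estimates yields
$$\|x_{>\rho_1}\|_1\|y_{>\rho_1}\|_1\le(24N)^{6r}e^{-H(x,y)}\|x*y\|_2\le\frac1N\|x*y\|_2.\tag{20}$$

*Truncation.* Put $\tilde x=x_{\le\rho_2}$ and $\tilde y=y_{\le\rho_2}$. This pair is pinned. Also
$$d(\tilde x,\tilde y)\le4\rho_2\le36N^2\rho<d,$$
so at least one point has been removed.

A non-zero product $x(j)y(l)$ contributes to $\tilde x*\tilde y$ exactly when $\max(|j|,|l|)\le\rho_2$. It contributes to $(x*y)_{\le\rho_2}$ exactly when $|j+l|\le\rho_2$. If $|l|\le\rho_1$, the second gap in (19) makes both conditions equivalent to $|j|\le\rho_2$. By symmetry the conditions also agree if $|j|\le\rho_1$. Therefore
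$$\|\tilde x*\tilde y-(x*y)_{\le\rho_2}\|_1\le\|x_{>\rho_1}\|_1\|y_{>\rho_1}\|_1 .$$
With (20) we get $\|\tilde x*\tilde y\|_2\le(1+1/N)\|x*y\|_2$, and hence $H(x,y)\le H(\tilde x,\tilde y)+1/N$. Since $\Phi$ is non-decreasing in each variable, the same inequality holds for $D$. ∎

## V. A Reverse Young Inequality with the Sharp Rate

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $G$ be a torsion-free discrete Abelian group, let $s,f\ge1$, and put $N=s+f$. Then all $x\in\Sigma_s(G)$ and $y\in\Sigma_f(G)$ satisfy*
$$\|x*y\|_2\ge\exp\Big(-\Phi(s-1,f-1)-C(N\ln N)^{2/3}\Big)\,\|x\|_1\|y\|_1.\tag{21}$$
*Moreover,*
$$e^{-C(N\ln N)^{2/3}}\le\alpha(s,f)\,e^{\Phi(s-1,f-1)}\le\sqrt{2s}.\tag{22}$$

*Remark.* Changing the three norms in (1) to any $\ell^p$-norms with $1\le p\le\infty$ alters the best constant by at most a fixed power of $N$. So (4) holds for all these choices. We do not claim that the error term is optimal. When $\min(s,f)$ is much smaller than $N^{2/3}$, it exceeds the main term.

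We record two consequences before giving the proof.

**Corollary 1.**

1. *As $N=s+f\to\infty$, uniformly for $\min(s,f)\ge N^{2/3}$,*
$$\ln\frac1{\alpha(s,f)}=(1+o(1))\,\Phi(s-1,f-1).$$
*In particular, $\lim_{s\to\infty}\alpha(s,s)^{1/s}=e^{-4K/\pi}$.*

2. *Let $P,Q$ be complex polynomials in any number of variables, with at most $N$ monomials in total. In the supremum norm on the unit torus,*
$$\|P\|\,\|Q\|\le\exp\Big(\frac{2K}\pi N+C(N\ln N)^{2/3}\Big)\|PQ\| .$$
*The constant $2K/\pi$ cannot be lowered.*

*Proof.* In the range of assertion 1, (B1) shows that $\Phi(s-1,f-1)$ is at least a constant multiple of $N^{2/3}\ln N$ for large $N$. This dominates the error in (22). Also $\Phi(u,u)=4Ku/\pi$.

For assertion 2, let $x,y$ be the coefficient sequences. Then $\|P\|\le\|x\|_1$, $\|Q\|\le\|y\|_1$ and $\|PQ\|\ge\|x*y\|_2$. Apply (21) and the upper bound in (B1). Sharpness follows from (23) below with $m=k$. ∎

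*Proof of Theorem 4.* By Appendix A we may take $G=\mathbb Z$. We may also assume $x,y\ne0$. Translate both sequences so that an entry of largest modulus sits at $0$. The pair is then pinned, and
$$\|x\|_1\|y\|_1\le sf\,|x(0)y(0)|.$$
Since $\Phi$ is non-decreasing, (21) follows once we show $D(x,y)=O((N\ln N)^{2/3})$.

Fix the parameters
$$r=\big\lceil N^{2/3}(\ln N)^{-1/3}\big\rceil,\qquad\delta=N^{-1/3}(\ln N)^{2/3}\le1,\qquad R=40N^2 .$$
Starting from $(x,y)$, apply the following rules repeatedly. Here $H$ and $d$ refer to the current pair, while $N,r,\delta,R$ stay fixed.

* **(a)** If $H<7r\ln(24N)$, stop. This includes the case $d=0$.
* **(b)** Otherwise, if each sequence has at most $r$ support points outside $[-d/R,d/R]$, apply Theorem 3.
* **(c)** Otherwise, apply Theorem 2.

Rule (b) removes at least one point. After rule (c), both supports contain $0$ and have diameter at most $d/R$. They therefore lie in $[-d/R,d/R]$, so more than $r$ points have been removed.

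The procedure thus terminates, after at most $N$ uses of (b) and at most $N/r$ uses of (c). At most $N$ points are removed in total. The final pair has $D\le H<7r\ln(24N)$. Adding up the losses gives
$$D(x,y)\le7r\ln(24N)+1+\delta N+\frac{2N}{r\delta}\big(2+\ln(40N^2)\big).$$
Each term is $O((N\ln N)^{2/3})$, which proves (21).

The lower bound in (22) follows from $\|x\|_1\ge\|x\|_2$. The upper bound is proved in the next section. ∎

## VI. Cancellations for Equally Spaced Zeros

The matching examples come from splitting equally spaced points on the circle into two arcs. This is the classical extremal configuration for the problem with bounded degree [3], [4], [7]. We include the computation for arbitrary $s$ and $f$.

Let $m=s-1$, $k=f-1$ and $n=m+k$. If $mk=0$, then $\Phi(m,k)=0$, and the upper bound in (22) follows from $\alpha\le1$. Otherwise put
$$P(z)=\prod_{j=1}^m\big(z+e^{\pi i(2j-m-1)/n}\big),\qquad Q(z)=\prod_{j=1}^k\big(z-e^{\pi i(2j-k-1)/n}\big).$$
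The zeros of $PQ$ are the points $e^{\pi i(2j-k-1)/n}$ with $1\le j\le n$. Hence $PQ=z^n-\zeta$ with $|\zeta|=1$.

The numbers $(2j-m-1)/n$, $1\le j\le m$, are the midpoints of a partition of $[-m/n,m/n]$ into intervals of length $2/n$. Since $\ln(2\cos\frac{\pi t}2)$ is concave,
$$\ln|P(1)|=\sum_{j=1}^m\ln\Big(2\cos\frac{\pi(2j-m-1)}{2n}\Big)\ge n\int_0^{m/n}\ln\Big(2\cos\frac{\pi t}2\Big)dt .$$
In the same way, and using $\int_0^1\ln(2\sin\frac{\pi t}2)\,dt=0$,
$$\ln|Q(-1)|\ge n\int_0^{k/n}\ln\Big(2\cos\frac{\pi t}2\Big)dt=-n\int_0^{m/n}\ln\Big(2\sin\frac{\pi t}2\Big)dt .$$
Adding the two estimates gives
$$|P(1)|\,|Q(-1)|\ge e^{\Phi(m,k)}.\tag{23}$$
The coefficient sequences $x\in\Sigma_s(\mathbb Z)$ and $y\in\Sigma_f(\mathbb Z)$ therefore satisfy
$$\|x*y\|_2=\sqrt2,\qquad\|x\|_2\|y\|_1\ge s^{-1/2}\|x\|_1\|y\|_1\ge s^{-1/2}e^{\Phi(m,k)}.$$
This is the upper bound in (22).

These sequences are supported on $\{0,\dots,s-1\}$ and $\{0,\dots,f-1\}$. The lossless compression of [12] uses an interval of length $2^{O(N\ln N)}$. Theorem 4 shows that the shortest possible intervals already determine $\alpha(s,f)$ up to a factor $e^{o(N)}$.

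## Appendix

### A. Reduction to the Integers

Let $A=\operatorname{supp}x$ and $B=\operatorname{supp}y$. They generate a finitely generated torsion-free subgroup of $G$, which we identify with $\mathbb Z^n$. For a sufficiently large integer $q$, the homomorphism
$$(g_1,\dots,g_n)\mapsto\sum_j g_jq^{j-1}$$
is injective on the finite set $A\cup B\cup(A+B)$. Transporting $x$ and $y$ along it preserves the non-zero values of $x$, $y$ and $x*y$, with multiplicities. Conversely, every non-trivial torsion-free group contains a copy of $\mathbb Z$.

### B. The Rate Function

Let $\varphi(\theta)=\int_0^\theta\ln\cot\frac{\pi t}2\,dt$. The integrand is odd about $\frac12$, so $\varphi(1-\theta)=\varphi(\theta)$ and $\varphi(0)=\varphi(1)=0$. Moreover $\varphi''(\theta)=-\pi/\sin\pi\theta<0$. Thus $\Phi$ is symmetric and non-negative, and
$$\max\varphi=\varphi(\tfrac12)=\frac2\pi\int_0^{\pi/4}\ln\cot t\,dt=\frac{2K}\pi .$$
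Together with $\tan\frac{\pi t}2\le2t$ on $[0,\frac12]$, this gives
$$u\ln\frac{e(u+v)}{2u}\le\Phi(u,v)\le\frac{2K}\pi(u+v)\qquad(0<u\le v).\tag{B1}$$

For $u,v>0$ and $\theta=u/(u+v)$ we have
$$\partial_u\Phi(u,v)=\varphi(\theta)+(1-\theta)\varphi'(\theta).$$
The right side tends to $0$ as $\theta\to1$, and its derivative in $\theta$ is $-\pi(1-\theta)/\sin\pi\theta$. Hence
$$\partial_u\Phi(u,v)=h\Big(\frac v{u+v}\Big),$$
which is non-negative and decreasing in $u$. This proves monotonicity and (5) for $k>0$. For $k=0$, both sides of (5) vanish.

For $0\le t\le\frac12$ we have $\sin\pi t\ge\pi t(1-\pi^2t^2/6)\ge\pi t(1-t)$. By symmetry, $\sin\pi t\ge\pi t(1-t)$ on $[0,1]$. Therefore
$$h\Big(1-\frac\theta{1+\delta}\Big)-h(1-\theta)=\int_{\theta/(1+\delta)}^\theta\frac{\pi(1-t)}{\sin\pi t}\,dt\le\ln(1+\delta)\le\delta,$$
which is (6).

### C. Hyperbolic Integrals

Let $|\operatorname{Re}z|<1$. Expanding $1/\sinh t$ in a geometric series and using the partial fraction expansion of the tangent gives
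$$\int_0^\infty\frac{\sinh zt}{\sinh t}\,dt=\sum_{n\ge0}\Big(\frac1{2n+1-z}-\frac1{2n+1+z}\Big)=\frac\pi2\tan\frac{\pi z}2.\tag{C1}$$
Taking real parts at $z=u+iv$ with $0<u<1$, we obtain
$$\int_0^\infty\frac{\sinh ut}{\sinh t}\cos(vt)\,dt=\frac\pi2\cdot\frac{\sin\pi u}{\cosh\pi v+\cos\pi u}>0.\tag{C2}$$
Integrating (C1) in $z$ gives
$$\exp\int_0^\infty\frac{\cosh zt-1}{t\sinh t}\,dt=\frac1{\cos\frac{\pi z}2}.\tag{C3}$$
For $0\le b<1$, the substitution $w=e^t$ and Euler's beta integral give
$$\int_0^\infty\frac{\cosh bt}{\cosh t+1}\,dt=\frac12\int_{-\infty}^\infty\frac{e^{bt}}{\cosh t+1}\,dt=\int_0^\infty\frac{w^b}{(1+w)^2}\,dw=\frac{\pi b}{\sin\pi b},$$
with the value $1$ at $b=0$. Integrating in $b$ yields
$$\int_0^\infty\frac{\sinh bt}{t(\cosh t+1)}\,dt=h(b).\tag{C4}$$

## References

[1] S. Akhtari and J. D. Vaaler, *Lower bounds for Mahler measure that depend on the number of monomials*, arXiv:1810.12413.

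[2] G. Araújo, A. Barbosa, D. M. Pellegrino and E. V. Teixeira, *Polynomial concentration, product coefficients, and Mahler measure*, arXiv:2612.23483.

[3] D. W. Boyd, *Two sharp inequalities for the norm of a factor of a polynomial*, Mathematika 39 (1992), 341–349.

[4] D. W. Boyd, *Sharp inequalities for the product of polynomials*, Bull. London Math. Soc. 26 (1994), 449–454.

[5] E. Dobrowolski and C. Smyth, *Mahler measures of polynomials that are sums of a bounded number of monomials*, Int. J. Number Theory 13 (2017), 1603–1610.

[6] P. Jung and P. Walk, *Sparse model uncertainties in compressed sensing with application to convolutions and sporadic communication*, arXiv:1404.0218.

[7] H. Kneser, *Das Maximum des Produkts zweier Polynome*, Sitzungsber. Preuss. Akad. Wiss. Phys.-Math. Kl. (1934), 429–431.

[8] I. Nahshon and A. Shpilka, *A new bound on cofactors of sparse polynomials*, arXiv:2308.03885.

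[9] F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, Algebra i Analiz 5 (1993), no. 4, 3–66; English translation in St. Petersburg Math. J. 5 (1994), 663–717.

[10] G. Pick, *Über die Beschränkungen analytischer Funktionen, welche durch vorgegebene Funktionswerte bewirkt werden*, Math. Ann. 77 (1916), 7–23.

[11] P. Walk and P. Jung, *A stability result for sparse convolutions*, arXiv:1312.2222.

[12] P. Walk, P. Jung and G. E. Pfander, *On the stability of sparse convolutions*, arXiv:1409.6874.
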